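# Predictive Control with Horizon One Using Penalized Approximate Value Iteration: Plant-Independent Penalties for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A terminal cost learned by unconstrained value iteration carries no information on the constraints, so model predictive control (MPC) may need a long horizon to remain feasible. A penalty can supply this information, but the usual bounds on its size grow with the time constants of the plant. We remove this dependence for stabilizable linear systems with compact polytopic constraints. For a given order, constraint set, stage cost and margin $\eta$, one penalty serves all plants. If the Bellman residual is globally bounded by a fixed fraction of the penalized stage cost and obeys a fixed gradient bound, then MPC with horizon one and no terminal constraint is recursively feasible and stabilizing from the viability kernel scaled by $1-\eta$. Its cost is bounded in terms of the optimal cost under constraints tightened by $\eta$. Both quadratic soft constraints and power penalties have this property. For systems of order $n$ with unit box constraints and unit weights, the degree $O(\eta^{-1}n\log(n/\eta))$ suffices. For $n\ge2$ and $\eta\le\min\{1/n,1/8\}$, this order is also necessary if the unconstrained optimal controller is to respect the constraints for every plant.

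*Keywords:* model predictive control; approximate dynamic programming; soft constraints; viability.

## 1. INTRODUCTION

The online effort of model predictive control (MPC) grows with the prediction horizon. A main purpose of a learned terminal cost is to move this effort offline while keeping constraint satisfaction and stability.

Moreno-Mora et al. (2022) learn the terminal cost by approximate value iteration, building on Heydari (2016). Their iteration ignores the constraints. The prediction must therefore reach a set on which the learned controller is admissible, and their horizon bound grows with the cost of getting there. In their example the bound stays at 127 steps however small the learning errors are. They conclude that the approach is useful when the learned controller is admissible on a large part of the feasible set. We ask how this can be guaranteed.

Horizon estimates for general terminal costs have been sharpened by Köhler et al. (2023), and stopping rules for value iteration are analyzed by Granzotto et al. (2026). These estimates involve controllability bounds of the plant. For linear systems, short horizons can also be combined with large regions of attraction by computing a control invariant terminal set (Grammatico and Pannocchia, 2012; Johansson and Taghavian, 2024; Mulagaleti et al., 2026).

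The approach that fits value iteration is to penalize the constraints. Known sufficient penalties depend on the plant, through Lagrange multipliers (Kerrigan and Maciejowski, 2000), through the optimal cost (Feller and Ebenbauer, 2017), or through the time to failure (Massiani et al., 2023). See Kim et al. (2026) for a recent analysis of penalized policy iteration. The elementary argument bounds each stage cost by the total cost $\overline V$. For a margin $\eta$, it asks for a quadratic weight of order $\overline V/\eta^2$ or a degree of order $\log(\overline V)/\eta$. Both diverge when a mode becomes slow.

The difficulty is that a brief violation is cheap compared with the total cost of a slow plant. Nonlinear systems can exploit this against any fixed penalty, see Section 4.2. We show that linear systems cannot. The contributions are as follows.

- We bound the largest stage cost on an optimal trajectory in terms of the largest stage cost on any other trajectory from the same state. The bound requires a stage cost that is Lipschitz in a suitable sense and convex up to a factor. It does not involve the system matrices (Theorem 5).
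- We deduce plant-independent penalties under which approximate value iteration gives a feasible and stabilizing controller with horizon one (Theorem 7). The error condition is that of Moreno-Mora et al. (2022), imposed globally for the penalized cost and supplemented by a gradient bound.
- We give a lower bound on the degree of the penalty, which matches the upper bound for small margins (Proposition 9).

The proofs use the factorization of Potapov (1955) and the peak gain estimate of Boyd and Doyle (1987). They also use averaging over Bohr sets (Tao and Vu, 2006), an inequality of Wiener (see Shapiro, 1975), and cut-off comparisons as in regularity theory (Giaquinta, 1983).

Section 2 describes the scheme and Section 3 analyzes it. Section 4 contains the lower bound and the nonlinear counterexample. Section 5 discusses limitations.

*Notation.* $\mathbb Z_0$ denotes the non-negative integers, $t_+=\max\{t,0\}$, $|\cdot|$ is the Euclidean norm and $\|y\|_\infty=\sup_k|y_k|$. Time intervals consist of integers. We write $[X,Y]=XY-YX$. Gradient bounds for locally Lipschitz functions hold almost everywhere. The letter $C$ denotes absolute constants that may change from line to line.

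## 2. PROBLEM SETUP AND PRELIMINARIES

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad k\in\mathbb Z_0,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. A *trajectory* is any sequence $z_k=(x_k,u_k)$ that satisfies (1). The constraint set is
$$\mathbb D=\{z\in\mathbb R^{n+m}: g_j^\top z\le1,\ j=1,\dots,q\}.$$
The viability kernel $\mathcal K$ is the set of initial states of trajectories that stay in $\mathbb D$. No controller can satisfy the constraints from outside $\mathcal K$. By linearity, $x\in(1-\eta)\mathcal K$ if and only if some trajectory from $x$ stays in $(1-\eta)\mathbb D$.

*Assumption 1.* The pair $(A,B)$ is stabilizable.

*Assumption 2.* There is $\kappa\ge1$ such that $|g_j|\le\kappa$ for all $j$ and $|z|\le\kappa$ on $\mathbb D$. The stage cost $l$ is locally Lipschitz, with
$$\kappa^{-1}|z|^2\le l(z)\le\kappa|z|^2,\qquad|\nabla l(z)|\le\kappa|z|.$$

Every compact polytope with the origin in its interior and every cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$ qualify. The constant $\kappa$ does not depend on $(A,B)$.

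### 2.1 Value Iteration with a Penalty

Fix a margin $\eta\in(0,1/2]$. We use the stage cost $L=l+\psi$ with one of the penalties
$$\psi(z)=\sum_{j=1}^q\Big(\frac{(g_j^\top z)_+}{1-\eta/2}\Big)^p,\qquad p\ge2,\tag{2a}$$
$$\psi(z)=\varrho\sum_{j=1}^q\big(g_j^\top z-1+\eta\big)_+^2,\qquad\varrho\ge1.\tag{2b}$$
The first is a polynomial if the constraints come in pairs $\pm g_j$ and $p$ is even. Let $L_0(x)=\min_uL(x,u)$. Value iteration is the unconstrained recursion
$$V^{i+1}=\mathcal TV^i,\qquad(\mathcal TV)(x)=\min_{u\in\mathbb R^m}L(x,u)+V(Ax+Bu).$$

### 2.2 Approximate Value Iteration

Let $\hat V$ be the function returned by an inexact iteration, and let
$$e=\hat V-\mathcal T\hat V\tag{3}$$
be its Bellman residual. If the last approximation error is at most $c_eL_0$ and the stopping tolerance is at most $c_\delta L_0$, then $|e|\le(c_e+c_\delta)L_0$. Thus (4) below corresponds to the condition $c_e+c_\delta<1$ of Moreno-Mora et al. (2022).

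*Assumption 3.* The function $\hat V:\mathbb R^n\to[0,\infty)$ is continuous, $\hat V(0)=0$, and $e$ is locally Lipschitz. There are $c\in[0,1)$ and $\Lambda\ge1$ such that, on $\mathbb R^n$,
$$|e(x)|\le cL_0(x),\tag{4}$$
and, for (2a) and (2b) respectively,
$$(1+|x|)\,|\nabla e(x)|\le\Lambda\,(1+L_0(x)),\tag{5a}$$
$$|\nabla e(x)|^2\le\Lambda\varrho\,(1+L_0(x)).\tag{5b}$$

The function $\hat V$ need not be convex, and $\Lambda$ may be large. The assumption can be met without an initial stabilizing controller.

*Lemma 1.* Let Assumptions 1 and 2 hold and let $l$ be quadratic. For every $c\in(0,1)$, all sufficiently late iterates of value iteration from $V^0=0$ satisfy Assumption 3 with $\Lambda=1$.

**Proof.** In this proof, constants $\gamma$ may depend on all data. Let $d=p$ for (2a) and $d=2$ for (2b). Then $L(z)$ and $|z|^2+|z|^d$ agree up to constant factors. A stabilizing linear feedback shows that the optimal cost $V$ for $L$ satisfies
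$$V(x)\le\gamma(|x|^2+|x|^d),\qquad V(Ax+Bu)\le\gamma L(x,u).$$
As in Lincoln and Rantzer (2006), $V^i\ge\alpha V$ with $\alpha\in[0,1]$ implies $V^{i+1}\ge\frac{1+\gamma\alpha}{1+\gamma}V$. Hence $0\le V-V^i\le\epsilon_i(|x|^2+|x|^d)$ with $\epsilon_i\downarrow0$. This gives (4) for large $i$.

An optimal trajectory from $x$ is bounded by $\gamma(1+|x|)$. Adding to it the linear closed-loop trajectories from $\pm y$ gives
$$V(x+y)+V(x-y)-2V(x)\le\gamma(1+|x|)^{d-2}|y|^2,\qquad|y|\le1+|x|.$$
Since $V$ is convex, it is differentiable. Every subgradient $\xi$ of the convex function $V^i$ at $x$ then satisfies
$$(\xi-\nabla V(x))^\top y\le\gamma(1+|x|)^{d-2}|y|^2+2\epsilon_i(1+|x|)^d .$$
Choose $y$ along $\xi-\nabla V(x)$ with $|y|=\sqrt{\epsilon_i}(1+|x|)$. Applying the result to $V^i$ and $V^{i+1}$ gives $|\nabla e(x)|\le\gamma\sqrt{\epsilon_i}(1+|x|)^{d-1}$. This implies (5) for large $i$. ∎

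### 2.3 VI-based Model Predictive Control

At the current state $x$, the controller solves
$$\min\ \sum_{k=0}^{N-1}\big(L(\bar z_k)+e(\bar x_k)\big)+\hat V(\bar x_N)\quad\text{s.t. (1)},\ \ \bar x_0=x,\ \ \bar z_0,\dots,\bar z_{N-1}\in\mathbb D,\tag{6}$$
and applies the first input of any minimizer. There is no terminal constraint. The case of interest is $N=1$. Then $e(\bar x_0)$ is a constant, and (6) is the scheme of Moreno-Mora et al. (2022) with stage cost $L$.

## 3. MAIN RESULTS

Assumption 1 holds throughout this section. The idea is to cut an expensive episode out of an optimal trajectory and insert a cheaper one. The slow states cannot be changed quickly, so the replacement is taken from later times at which they have nearly the same values.

### 3.1 Trajectories and Time Scales

Let $P\succ0$ be the stabilizing Riccati solution for the stage cost $|z|^2$. Let $\lambda_j=|\lambda_j|\mathrm e^{\mathrm i\omega_j}$, $j=1,\dots,n$, be the closed-loop eigenvalues and $\theta_j=1/(1-|\lambda_j|)$ their time constants. These objects are used only in the analysis. For bounded sequences on $\mathbb Z_0$, define
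$$(G_jy)_k=(1-|\lambda_j|^2)\sum_{t=1}^k\lambda_j^{t-1}y_{k-t},\qquad E_jy=(1-|\lambda_j|^2)\sum_{t\ge0}\bar\lambda_j^{\,t}y_t .$$
The adjoint of a causal convolution $(Hy)_k=\sum_{t=0}^kH_ty_{k-t}$ is $(H^*y)_k=\sum_{t\ge0}H_t^*y_{k+t}$. It commutes with the shift $(\sigma y)_k=y_{k+1}$.

*Lemma 2.* There is a real causal convolution $\Psi$ on sequences in $\mathbb R^{n+m}$ with the following properties.

(a) If $y$ is a bounded trajectory and $\chi$ is a finitely supported real sequence, then $\Psi\chi\Psi^*y$ is a summable trajectory with initial state zero. If $y$ has initial state zero, then $\Psi\Psi^*y=y$.

(b) $\Psi=\Psi_1\cdots\Psi_nU_0$, where $U_0$ is a constant unitary matrix,
$$\Psi_j=I-(1+\bar\lambda_j)\pi_j+\pi_jG_j,$$
and $\pi_j$ is an orthogonal projection of rank one in $\mathbb C^{n+m}$. Moreover, $((I-\Psi_j\Psi_j^*)y)_k=\lambda_j^k\pi_jE_jy$.

(c) The kernel $(H_t)$ of any product of consecutive factors satisfies $\sum_t\|H_t\|\le2n+1$ and $\|H_t\|\le2n/t$ for $t\ge1$.

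**Proof.** (a) Completing the square gives
$$|z_k|^2+|P^{1/2}x_{k+1}|^2=|P^{1/2}x_k|^2+|v_k|^2,$$
where $v_k$ is $(I+B^\top PB)^{1/2}$ times the deviation of $u_k$ from the Riccati feedback. Thus $(P^{1/2}x_k,v_k)\mapsto(P^{1/2}x_{k+1},z_k)$ is an isometry. Append $n$ columns to obtain an orthogonal matrix
$$U=\begin{pmatrix}T&B_U\\C_U&D_U\end{pmatrix},$$
where $T$ has the eigenvalues $\lambda_j$. Let $\Psi$ have the kernel $D_U,\ C_UB_U,\ C_UTB_U,\dots$. The trajectories with initial state zero are then the sequences $\Psi(v,0)$.

A bounded trajectory $y$ satisfies $(P^{1/2}x_k,v_k,0)=U^\top(P^{1/2}x_{k+1},y_k)$. Since $T$ is Schur stable, solving backwards gives $\Psi^*y=(v,0)$. Both claims follow.

(b) Make $T$ upper triangular by a unitary change of state. The first column of $U$ is then $(\lambda_1,0,\dots,0,\xi)$ with $|\xi|^2=1-|\lambda_1|^2$. Put $\pi_1=\xi\xi^*/|\xi|^2$. The matrix
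$$U_1=\begin{pmatrix}\lambda_1&\xi^*\\\xi&I-(1+\bar\lambda_1)\pi_1\end{pmatrix}$$
is a unitary realization of $\Psi_1$. Extend it by the identity on the other states. Then $U_1^*U=1\oplus U'$, so $U$ is the series connection of $U'$ and $U_1$. Induction gives the factorization.

On the range of $\pi_j$, the operator $\Psi_j$ multiplies generating functions by $(\zeta-\bar\lambda_j)/(1-\lambda_j\zeta)$. This is an isometry of $\ell^2$ whose range is the orthogonal complement of $(\lambda_j^k)_k$. The stated formula is the projection onto that sequence. It extends to bounded sequences because the kernels are summable.

(c) Each such product has a unitary realization with at most $n$ states, which we denote as above. The Frobenius norms $\|C_UT^k\|_F$ and $\|T^kB_U\|_F$ are non-increasing in $k$, and the squares of each sum to at most $n$. Each is therefore at most $\sqrt{n/(k+1)}$. Splitting the power in $C_UT^{t-1}B_U$ in the middle gives the pointwise bound. The Cauchy–Schwarz inequality, applied to even and odd $t$ separately, gives the bound on the sum. ∎

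For a bounded sequence $\alpha\ge0$, define the largest window average
$$M_\alpha(\tau)=\sup_{t\ge0}\frac1\tau\sum_{k=t}^{t+\tau-1}\alpha_k .$$
From now on $\tau,\tau',J,K$ are powers of two. For $\tau\le\tau'$ we have
$$(\tau/\tau')\,M_\alpha(\tau)\le M_\alpha(\tau')\le M_\alpha(\tau).\tag{7}$$

The next weight selects the shifts after which all phases $\omega_js$ nearly return:
$$F(s)=\prod_{j=1}^n\cos^{2K^4}(\omega_js/2),\qquad Z=\sum_{s=0}^{\tau'-1}F(s),\qquad\Phi=\frac1Z\sum_{s=0}^{\tau'-1}F(s)\,\sigma^s .$$
The average $\Phi$ maps trajectories to trajectories.

*Lemma 3.* There is an absolute constant $K_0$ such that, for $K\ge\max\{K_0,n\}$,
$$K^{-5n}\le M_F(\tau')\le M_F(1)=1,\qquad Z\ge\tau'M_F(\tau')/4.\tag{8}$$
If also $\theta_j\ge K\tau'$, then both $\|G_j(\Phi-I)y\|_\infty$ and $|E_j(\Phi-I)y|$ are at most $10\|y\|_\infty/K$.

**Proof.** The binomial formula writes $F$ as a sum of exponentials $\mathrm e^{\mathrm i\omega s}$ with non-negative coefficients. Its long-run mean is at least the product of the central coefficients, hence at least $(2K^4+1)^{-n}\ge K^{-5n}$. This gives the first part of (8).

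The triangular weight $W(s)=(1-|s|/\tau')_+$ has a non-negative Fourier transform. Therefore, for every integer $t$,
$$\sum_{s\in\mathbb Z}W(s)F(s+t)\le\sum_{s\in\mathbb Z}W(s)F(s)\le2Z .$$
Since $W\ge1/2$ on a window of length $\tau'$, the second part follows.

If $|1-\mathrm e^{\mathrm i\omega_js}|>1/K$, then $F(s)\le\mathrm e^{-K^2/4}$. Hence
$$\frac1Z\sum_{s=0}^{\tau'-1}F(s)\,|1-\mathrm e^{\mathrm i\omega_js}|\le\frac1K+8K^{5n}\mathrm e^{-K^2/4}\le\frac2K .$$
Now compare coefficients in $G_j(\sigma^s-I)y$ or in $E_j(\sigma^s-I)y$. At most $2s$ are unmatched, and each has modulus at most $2/\theta_j$. The matched ones contribute at most
$$2|1-\lambda_j^s|\le2|1-\mathrm e^{\mathrm i\omega_js}|+2s/\theta_j.$$
Averaging over $s<\tau'\le\theta_j/K$ gives $10/K$. ∎

### 3.2 Splicing Trajectories

Let $z^*$ and $z^\circ$ be trajectories with the same initial state and $\|z^*\|_\infty,\|z^\circ\|_\infty\le1$. Let $K\ge\max\{K_0,n,J\}$. We call $(\tau,\tau')$ a *gap* if $K\le\tau\le\tau'$ and every index $j$ is either *fast*, $\theta_j\le\tau/K$, or *slow*, $\theta_j\ge K\tau'$.

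*Lemma 4.* (Splicing) Let $(\tau,\tau')$ be a gap. Let $\chi:\mathbb Z_0\to[0,1]$ vanish outside an interval $I^+$ of length $4\tau$ and satisfy $|\chi_{k+1}-\chi_k|\le J/\tau$. Suppose that either

(A) $I^+=[0,4\tau)$ and $\bar z=z^\circ$, or

(B) $I^+\subset[\tau,\infty)$ and $\bar z=\Phi z^*$.

Then there is a summable sequence $w$ such that $(1-\chi)z^*+\chi\bar z+w$ is a trajectory with the initial state of $z^*$. For every bounded $\alpha\ge0$, it satisfies
$$\|w\|_\infty\le Cn^4\frac JK,\qquad\sum_k\alpha_k|w_k|\le Cn^4\tau\Big(\frac JKM_\alpha(\tau)+M_\alpha(\tau')\Big).\tag{9}$$

**Proof.** Put $y=\bar z-z^*$ and $w=\Psi\chi\Psi^*y-\chi y$. The first claim follows from Lemma 2(a). Let $\Psi_{<j}$ and $\Psi_{>j}$ be the products of the factors before and after $\Psi_j$, and put $v^j=\Psi_{>j}\Psi^*y$. Then $\|v^j\|_\infty\le Cn^2$, and telescoping gives
$$w=\sum_{j=1}^n\Psi_{<j}\,\pi_j[G_j,\chi]v^j-\chi(I-\Psi\Psi^*)y.\tag{10}$$

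We use the seminorm $\|w\|_\alpha=\sup_{s\ge0}\sum_k\alpha_{k+s}|w_k|$. A delay does not increase it, so $\Psi_{<j}$ increases it by a factor of at most $2n+1$. If $w$ is supported in an interval of length $5\tau$, then $\|w\|_\alpha\le5\tau M_\alpha(\tau)\|w\|_\infty$.

*Fast indices.* The modulus of the kernel of $G_j$ has first moment at most $2\theta_j\le2\tau/K$. Write $\chi_k-\chi_{k-t}$ as a sum of $t$ delayed increments of $\chi$. The increments are bounded by $J/\tau$ and supported in an interval of length $5\tau$. Hence
$$\|[G_j,\chi]v^j\|_\infty\le Cn^2J/K,\qquad\|[G_j,\chi]v^j\|_\alpha\le Cn^2(J/K)\,\tau M_\alpha(\tau).$$

*Slow indices.* We estimate the two parts of the commutator separately. First, $|(G_jv^j)_k|\le Cn^2/K$ on $I^+$. In case (A), the sum has at most $4\tau$ coefficients, each of modulus at most $2/\theta_j$. In case (B), $G_jv^j=\Psi_{>j}G_j(\Phi-I)\Psi^*z^*$ and Lemma 3 applies. So $\chi G_jv^j$ obeys the same bounds as a fast term.

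Second, $\|G_j\chi v^j\|_\infty\le Cn^2\tau/\theta_j\le Cn^2/K$. Summation over blocks of length $\tau'\le\theta_j$ gives, for every $s\ge0$,
$$(1-|\lambda_j|^2)\sum_{t\ge1}|\lambda_j|^{t-1}\alpha_{s+t}\le\frac2{\theta_j}\,\frac{\tau'M_\alpha(\tau')}{1-\mathrm e^{-\tau'/\theta_j}}\le4M_\alpha(\tau').$$
Since $\chi v^j$ has at most $4\tau$ non-zero entries, $\|G_j\chi v^j\|_\alpha\le Cn^2\tau M_\alpha(\tau')$.

*The last term of (10).* In case (A) it vanishes by Lemma 2(a). In case (B),
$$(I-\Psi\Psi^*)y=\sum_{j=1}^n\Psi_{<j}\big(\lambda_j^k\,\xi_j\big)_{k\ge0},\qquad\xi_j=\pi_jE_j(\Phi-I)\Psi_{<j}^*z^*.$$
For slow $j$, Lemma 3 gives $|\xi_j|\le Cn/K$. For fast $j$, we have $|\xi_j|\le Cn$. By Lemma 2(c), the $j$th summand at a time $k\ge\tau\ge K\theta_j$ then has modulus at most
$$\big(4n\theta_j/k+(2n+1)|\lambda_j|^{k/2}\big)|\xi_j|\le Cn^2/K .$$
Thus the last term of (10) is bounded by $Cn^3/K$ and is supported in $I^+$. Adding all contributions gives (9). ∎

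### 3.3 The Peak Stage Cost of an Optimal Trajectory

*Theorem 5.* Let $z^*$ and $z^\circ$ be trajectories with the same initial state and $\|z^*\|_\infty,\|z^\circ\|_\infty\le1$. Let $\ell:\mathbb R^{n+m}\to[0,\infty)$, $a\ge1$ and $b>0$ satisfy the following.

- The sum $\sum_k\ell(z_k^*)$ is finite. It is minimal among trajectories $z$ with the same initial state and $z_k-z_k^*\to0$.
- $\ell(\sum_it_iy_i)\le a\sum_it_i\ell(y_i)$ for all finite convex combinations.
- $\ell(z_k^\circ)\le b$ for all $k$.

Then the following hold.

(i) If $\log(\ell+b)$ is $a$-Lipschitz on $\{|z|\le2\}$, then
$$\sup_k\ell(z_k^*)\le(C_0an)^{44n}\,b$$
with an absolute constant $C_0$.

(ii) For every $\epsilon>0$ there is $b_0>0$, depending only on $(n,a,\epsilon)$, such that $\sup_k\ell(z_k^*)<\epsilon$ whenever $\sqrt{\ell+b}$ is $a$-Lipschitz and $b<b_0$.

**Proof.** Put $\alpha_k=\ell(z_k^*)+b$ and $M=M_\alpha$. Then $M\ge b$, and $M(\tau)\to b$ as $\tau\to\infty$. Choose $J\in[16a,32a)$.

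*Comparison across a gap.* Let $(\tau,\tau')$ be a gap. Choose $I=[t,t+\tau)$ with $\sum_I\alpha_k\ge\tau M(\tau)/2$. Divide $[t+\tau,t+2\tau)$ into $J$ equal blocks. On one of them, the sum of $\alpha$ is at most $\tau M(\tau)/J$. Let $\chi$ fall linearly from one to zero on this block and vanish afterwards.

If $t<2\tau$, let $\chi=1$ before this block and use case (A) of Lemma 4. Otherwise, select a block in $[t-\tau,t)$ in the same way. Let $\chi$ vanish before it, rise linearly on it, and equal one between the two blocks. Then use case (B) with $I^+=[t-\tau,t+3\tau)$.

Put $\hat z=(1-\chi)z^*+\chi\bar z$ and
$$S=\sum_{k\in I^+}\ell(\bar z_k),\qquad\Delta=\sum_k\big(\ell(\hat z_k+w_k)-\ell(\hat z_k)\big).$$
The convexity hypothesis gives
$$\ell(\hat z_k)+b\le a\big(\alpha_k+\mathbf 1_{I^+}(k)\,\ell(\bar z_k)\big).\tag{11}$$
Outside the selected blocks, $\hat z_k$ equals $z^*_k$ or $\bar z_k$, and it equals $\bar z_k$ on $I$. Optimality of $z^*$ against $\hat z+w$ therefore yields
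$$\sum_{k\in I}\ell(z_k^*)\le aS+2a\tau M(\tau)/J+\Delta.$$
By the choice of $I$ and $J$,
$$\tfrac38\,\tau M(\tau)\le\tau b+aS+\Delta.\tag{12}$$

We claim that
$$S\le80a\,\tau M(\tau')\,\frac{M_F(\tau)}{M_F(\tau')}.\tag{13}$$
In case (A), this follows from $S\le4\tau b$. In case (B),
$$S\le\frac aZ\sum_{k\in I^+}\sum_{s=0}^{\tau'-1}F(s)\,\alpha_{k+s}.$$
The indices $k+s$ lie in an interval of length $5\tau'$. Each occurs with total weight at most $4a\tau M_F(\tau)/Z$. Now (8) gives (13).

*Proof of (i).* Choose $K\in[C_1a^3n^4,2C_1a^3n^4)$ with a large absolute constant $C_1$. Then $\|w\|_\infty\le1/a$. The Lipschitz condition and (11) give
$$\Delta\le2a\sum_k|w_k|\big(\ell(\hat z_k)+b\big)\le2aS+2a^2\sum_k\alpha_k|w_k| .$$
Insert this, (9) and (13) into (12). On the right, the term containing $M(\tau)$ is at most $\tau M(\tau)/8$ and can be absorbed. For every gap we obtain
$$\frac{M(\tau)}{M_F(\tau)}\le Ca^2n^4\,\frac{M(\tau')}{M_F(\tau')}\le K\,\frac{M(\tau')}{M_F(\tau')}.\tag{14}$$
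The loss is thus independent of the width of the gap.

Let $\mu_d=M(K^d)/M_F(K^d)$ for $d\in\mathbb Z_0$. By (7), $\mu_d\le K\mu_{d+1}$ for all $d$. Call $d$ *bad* if $d=0$ or some $\theta_j$ lies in $(K^{d-1},K^{d+1})$. Each $\theta_j$ makes at most two consecutive indices bad. Hence there are at most $2n+1$ bad indices, and the others form at most $n$ finite runs and one infinite run.

If $d\le d'$ lie in one run, then $(K^d,K^{d'})$ is a gap and (14) gives $\mu_d\le K\mu_{d'}$. We can therefore pass from $0$ to any large $d$ in at most $4n+2$ steps, each costing a factor $K$. With (8),
$$M(1)=\mu_0\le K^{4n+2}K^{5n}M(K^d).$$
Letting $d\to\infty$ gives $M(1)\le K^{11n}b$, which proves (i).

*Proof of (ii).* Let $C_a$ denote constants that depend only on $n$ and $a$. Consider a gap with $\tau'\ge K^2\tau$. Applying (9) to the constant weight gives $\sum_k|w_k|\le C_a\tau$. Applying it to the weight $|w_k|$ then gives $\sum_k|w_k|^2\le C_a\tau/K^2$.

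The Lipschitz condition, (11) and Young's inequality yield
$$\Delta\le aS+2a^{3/2}\sum_k\sqrt{\alpha_k}\,|w_k|+2a^2\sum_k|w_k|^2 .$$
Apply (9) to the weight $\sqrt\alpha$, for which $M_{\sqrt\alpha}\le\sqrt M$. Insert the result and (13) into (12). After absorbing the term $C_a\sqrt{M(\tau)}/K$ by Young's inequality, we get
$$M(\tau)\le C_a\big(K^{5n}M(\tau')+\sqrt{M(\tau')}+K^{-2}\big).\tag{15}$$

Suppose that $M(\nu)\ge\mu>0$ for a power of two $\nu$. Take the smallest $K\ge\max\{K_0,n,J,2C_a/\mu\}$ and put $\tau=K\nu$, so that $M(\tau)\ge\mu/K$. By (15), there is $\mu'>0$, depending only on $(n,a,\mu)$, such that
$$M(\tau')\ge\mu'\quad\text{for every gap }(\tau,\tau')\text{ with }\tau'\ge K^2\tau.\tag{16}$$
If no $\theta_j$ exceeds $\nu$, then $\tau'$ can be arbitrarily large, and $b\ge\mu'$.

Otherwise, round the smallest $\theta_j>\nu$ up to a power of two $\nu'$. If $\nu'\le2K^4\nu$, then $M(\nu')\ge\mu/(2K^4)$ by (7). If not, $\tau'=\nu'/(2K)$ is allowed in (16), and $M(\nu')\ge\mu'/(2K)$. In both cases $M(\nu')$ has a positive lower bound that depends only on $(n,a,\mu)$. Fewer time constants exceed $\nu'$ than $\nu$.

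If $\sup_k\ell(z_k^*)\ge\epsilon$, start with $\nu=1$ and $\mu=\epsilon$. After at most $n$ repetitions no time constant exceeds $\nu$. This gives $b\ge b_0(n,a,\epsilon)>0$. ∎

Approximating a minimax problem by $\ell^p$ problems goes back to Pólya (1913). For linear control problems, Theorem 5 gives a rate that is uniform over all plants.

*Corollary 6.* Let $\vartheta$ be convex and positively homogeneous, with $|z|/\kappa\le\vartheta(z)\le\kappa|z|$, and let $p\ge Cn\log(2n\kappa)$. If $z^*$ minimizes $\sum_k\vartheta(z_k)^p$, then every trajectory $z^\circ$ with the same initial state satisfies
$$\sup_k\vartheta(z_k^*)\le\exp\Big(\frac{Cn\log(\kappa p)}p\Big)\sup_k\vartheta(z_k^\circ).$$

**Proof.** Let $H$ and $H_\circ$ be the two peaks, and assume $H>H_\circ$. Both trajectories are bounded by $r=\kappa H$, and
$$r|\nabla\vartheta^p|\le2\kappa^2p\,\big(\vartheta^p+(H/2)^p\big).$$
Apply Theorem 5(i) to $z^*/r$, $z^\circ/r$ and $\vartheta(r\,\cdot)^p$, with $a=2\kappa^2p$ and $b=H_\circ^p+(H/2)^p$. This gives $H^p\le\Gamma b$ with $\Gamma=(C_0an)^{44n}$. The bound on $p$ ensures $2^p\ge2\Gamma$, so $H^p\le2\Gamma H_\circ^p$. ∎

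### 3.4 The Closed Loop

Let $V_\infty^\eta(x)$ be the infimum of $\sum_kl(z_k)$ over trajectories from $x$ that stay in $(1-\eta)\mathbb D$.

*Theorem 7.* There are an absolute constant $C_2$ and a number $\varrho_0$, depending only on $(n,q,\kappa,\eta,c,\Lambda)$, with the following property. Let Assumptions 1–3 hold, either for the penalty (2b) with $\varrho\ge\varrho_0$, or for the penalty (2a) with
$$p\ge\frac{C_2}\eta\Big(n\log\frac{n\kappa\Lambda}{\eta(1-c)}+\log q\Big).\tag{17}$$
Then, for every $N\ge1$ and every $x_0\in(1-\eta)\mathcal K$, problem (6) is feasible at all times and the closed loop satisfies the constraints. The origin is asymptotically stable and attracts $x_0$, and
$$\sum_{k=0}^\infty l(z_k)\le(1+\eta)\,\frac{1+c}{1-c}\,V_\infty^\eta(x_0).\tag{18}$$

**Proof.** Put $\ell(z)=L(z)+e(x)$. By (3) and (4),
$$(1-c)L\le\ell\le(1+c)L,\qquad\hat V(x)=\min_u\ \ell(x,u)+\hat V(Ax+Bu).\tag{19}$$
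Call a trajectory *greedy* if it attains this unconstrained minimum at every step. Minimizers exist by continuity and coercivity.

Let $z^*$ be any greedy trajectory from $x_0$. Summing (19) shows that $z_k^*\to0$ and $\sum_k\ell(z_k^*)=\hat V(x_0)$. It also shows that $\sum_k\ell(z_k)\ge\hat V(x_0)$ for every trajectory from $x_0$ that tends to zero. So $z^*$ satisfies the optimality hypothesis of Theorem 5.

The function $|z|^2+\psi(z)$ is convex and agrees with $L$ up to the factor $\kappa$. Hence the convexity hypothesis holds for every $a\ge2\kappa^2/(1-c)$.

On $(1-\eta)\mathbb D$ we have
$$\psi\le\eta\,l.\tag{20}$$
Indeed, (2b) vanishes there, and (2a) is at most $4q\kappa^3\mathrm e^{-\eta(p-2)/2}\,l$. Let $z^\circ$ be a trajectory from $x_0$ in $(1-\eta)\mathbb D$. Then $\|z^\circ\|_\infty\le\kappa$ and $\ell(z_k^\circ)\le4\kappa^3$.

We show that $z^*$ stays in $\mathbb D$. Suppose that it does not.

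*Penalty (2a).* The function $\vartheta=\psi^{1/p}$ is convex and positively homogeneous. By (17), $q^{1/p}\le2$, so $|z|/\kappa\le\vartheta(z)\le4\kappa|z|$. Put
$$H=\sup_k\vartheta(z_k^*),\qquad r=\kappa H,\qquad b=4\kappa^3H^2+(H/2)^p .$$
The violation implies $H>\mathrm e^{\eta/2}$. Both trajectories are bounded by $r$. For $|z|\le2r$,
$$r|\nabla l|\le b,\qquad r|\nabla\psi|\le8\kappa^2p\,(\psi+b),\qquad r|\nabla e|\le8\kappa^2\Lambda\,(L+b).$$
The second bound uses $(H/2)\vartheta^{p-1}\le\vartheta^p+(H/2)^p$. The third follows directly from (5a) if $|x|\ge H/(8\kappa)$. For smaller $|x|$, it follows from (5a) and $L_0(x)\le\kappa|x|^2+(4\kappa|x|)^p$.

Thus $r|\nabla\ell|\le a(\ell+b)$ with $a=9\kappa^2(p+\Lambda)/(1-c)$. Apply Theorem 5(i) to $z^*/r$, $z^\circ/r$ and $\ell(r\,\cdot)$. It gives $(1-c)H^p\le(C_0an)^{44n}b$. Division by $H^p$ yields
$$1-c\le5\kappa^3\,(C_0an)^{44n}\,\mathrm e^{-\eta(p-2)/2}.$$
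Taking logarithms,
$$\eta p\le Cn\Big(\log\frac{n\kappa\Lambda}{\eta(1-c)}+\log p\Big).$$
Since $\log p\le\eta p/(2Cn)+\log(2Cn/\eta)$, this contradicts (17) if $C_2$ is large enough.

*Penalty (2b).* Put $r=\max\{\kappa,\|z^*\|_\infty\}$, $\tilde\ell(z)=\ell(rz)/(\varrho r^2)$ and $b=4\kappa/\varrho$. Then $\tilde\ell(z_k^\circ/r)\le b$.

Assumption 2, (5b) and $|\nabla\psi|^2\le4q\kappa^2\varrho\,\psi$ give $|\nabla\ell|^2\le a^2\varrho(1+\ell)$ for some $a\ge2\kappa^2/(1-c)$ that depends only on $(q,\kappa,c,\Lambda)$. Since $b\ge1/(\varrho r^2)$, the function $(\tilde\ell+b)^{1/2}$ is $a$-Lipschitz.

If $r\le2\kappa$, the violation gives $\sup_k\psi(z_k^*)\ge\varrho\eta^2$. If $r>2\kappa$, then $g_j^\top z_k^*\ge r/\kappa$ for some $j$ and $k$, so $\sup_k\psi(z_k^*)\ge\varrho r^2/(4\kappa^2)$. In both cases,
$$\sup_k\tilde\ell(z_k^*/r)\ge\epsilon:=(1-c)\eta^2/(4\kappa^2).$$
This contradicts Theorem 5(ii) once $\varrho_0>4\kappa/b_0(n,a,\epsilon)$.

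*The predictive controller.* Every greedy trajectory from $x_0$ therefore stays in $\mathbb D$. By (19), the objective in (6) is at least $\hat V(x)$, with equality exactly for greedy sequences. At a state reached from $x_0$ by greedy steps, all these sequences are feasible. By induction, (6) is always feasible and the closed loop is greedy.

By (19), $\hat V(x)\ge(1-c)|x|^2/\kappa$, and $\hat V$ decreases by at least this amount at each step. It is continuous and vanishes at zero, and $(1-\eta)\mathcal K$ contains a neighborhood of zero. Asymptotic stability follows.

Finally, $(1-c)\sum_kl(z_k^*)\le\hat V(x_0)$. By (19) and (20), $\hat V(x_0)\le(1+c)(1+\eta)V_\infty^\eta(x_0)$. This proves (18). ∎

*Remark 8.* The stage cost $l$ need not be convex. The theorem therefore also covers systems $x^+=Ax+B(u+\phi(x))$ with quadratic stage cost, where $\phi$ is globally Lipschitz and $\phi(0)=0$. One takes $v=u+\phi(x)$ as the input, and $\kappa$ then depends on the Lipschitz constant of $\phi$. The constraint set must be a polytope in $(x,v)$ or be replaced by a polytope inside it. In the latter case, $\mathcal K$ and $V_\infty^\eta$ refer to the smaller set.

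## 4. WORST-CASE STUDY

### 4.1 The Required Degree

Let $m=1$, $\mathbb D=[-1,1]^{n+1}$ and $l(z)=|z|^2$. For fixed $c$ and $\Lambda$, condition (17) asks for a degree of order $\eta^{-1}n\log(n/\eta)$. For $\eta\le\min\{1/n,1/8\}$, this order is needed to keep greedy trajectories feasible. This is so even without learning errors, and for any weight on the penalty.

*Proposition 9.* Let $n\ge2$, $0<\eta\le1/8$, $\varrho\ge0$ and
$$2\le p\le\frac{(n-1)\log(1/\eta)}{5\eta}.$$
Put $f(t)=t^2+\varrho|t|^p$ and $L(x,u)=f(u)+\sum_{j=1}^nf(x^{(j)})$, where $x^{(j)}$ are the components of $x$. Then there are a controllable pair $(A,B)$ and a state $x_0\in(1-\eta)\mathcal K$ from which the optimal trajectory for $L$ leaves $\mathbb D$.

**Proof.** For small $\epsilon,\nu>0$, put $\rho_j=1-\epsilon^j$ and
$$x_{k+1}^{(j)}=\rho_j^{-1}\big(x_k^{(j)}-\nu(1-\rho_j)u_k\big),\qquad x_0^{(j)}=\nu(-1)^j(1-2\eta).$$
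This system is controllable. Let $\mathbb P_j$ be the geometric distribution $\mathbb P_j(k)=(1-\rho_j)\rho_j^k$. A bounded input gives a bounded state if and only if
$$\sum_k\mathbb P_j(k)\,u_k=(-1)^j(1-2\eta),\qquad j=1,\dots,n.\tag{21}$$
In that case $x_k^{(j)}=\nu\sum_t\mathbb P_j(t)u_{k+t}$.

Let $I_j=[\epsilon^{1/2-j},\epsilon^{-1/2-j})$. The matrix $(\mathbb P_i(I_j))_{i,j}$ tends to the identity as $\epsilon\to0$. For small $\epsilon$, (21) therefore has a solution that is constant on each $I_j$, vanishes elsewhere and is bounded by $1-\eta$. Hence $x_0\in(1-\eta)\mathcal K$ for $\nu\le1$.

Let $u^\epsilon\in\ell^2$ minimize $\sum_kf(u_k)$ subject to (21). The optimality condition is $f'(u_k^\epsilon)=\sum_ja_j\rho_j^k$ with multipliers $a_j$. Suppose that $\|u^\epsilon\|_\infty\le1$ along a sequence $\epsilon\to0$.

At the times $k_j=\lceil\epsilon^{1/2-j}\rceil$, the matrix $(\rho_i^{k_j})$ tends to the invertible matrix $(\mathbf 1_{i\ge j})$. The multipliers are therefore bounded. Along a subsequence, $\sum_{i\ge j}a_i\to s_j$ with $|s_j|\le f'(1)$. Put $s_{n+1}=0$.

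Under $\mathbb P_j$, the variable $\rho_j^k$ becomes uniformly distributed on $[0,1]$. The variable $\rho_i^k$ tends in probability to $0$ for $i<j$ and to $1$ for $i>j$. Thus (21) becomes
$$\int_0^1(f')^{-1}\big((1-t)s_{j+1}+ts_j\big)\,dt=(-1)^j(1-2\eta).$$
For $j=n$, this gives $(-1)^ns_n\ge f'(1-2\eta)$. Each integrand is bounded by one, so it has the sign $(-1)^j$ on a set of measure at least $1-2\eta$. By backward induction, the $s_j$ alternate in sign and
$$|s_j|\ge\frac{1-2\eta}{2\eta}\,|s_{j+1}|\ge\eta^{-1/2}|s_{j+1}| .$$
Consequently,
$$\eta^{-(n-1)/2}\le\frac{f'(1)}{f'(1-2\eta)}\le(1-2\eta)^{-(p-1)}\le\mathrm e^{5\eta(p-1)/2}.$$
This contradicts the bound on $p$. We may thus fix a small $\epsilon$ with $\|u^\epsilon\|_\infty>1$.

As $\nu\to0$, the state cost generated by $u^\epsilon$ tends to zero. The optimal input $u^*$ for $L$ satisfies (21). By strong convexity,
$$\sum_k|u_k^*-u_k^\epsilon|^2\le\sum_k\big(f(u_k^*)-f(u_k^\epsilon)\big)\to0 .$$
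Hence $\|u^*\|_\infty>1$ for small $\nu$. ∎

### 4.2 General Nonlinear Systems

Let $\mathbb D=[-1,1]^2$, $l(z)=|z|^2$ and
$$x_{k+1}=(1-\epsilon)\,(1-\phi(u_k))\,x_k,$$
where $\phi$ is smooth, vanishes on $[-1,1]$ and satisfies $\phi(2)=1$. The viability kernel is $[-1,1]$. From $x_0=1/2$, every trajectory in $\mathbb D$ costs at least $1/(8\epsilon)$. The input $u_0=2$ reaches the origin at the cost $L(1/2,2)$, which does not depend on $\epsilon$. For any fixed penalty, the optimal trajectory therefore violates the constraints once $\epsilon$ is small. Theorem 7 thus does not extend to all smooth systems.

## 5. CONCLUSION

For linear systems with polytopic constraints, a penalty can be chosen without knowing the system matrices, so that unconstrained approximate value iteration gives an admissible controller on the viability kernel scaled by $1-\eta$. Under global bounds on the Bellman residual and its gradient, one prediction step then suffices for feasibility, stability and a suboptimality estimate. The reason is that optimal trajectories have a peak stage cost that is bounded independently of their time scales.

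The constants are far too large for tuning. For a particular plant with moderate time constants, the elementary bound through the total cost will be smaller. The number of iterations and the size of the approximator needed for Assumption 3 may still depend on the plant. We have not determined the smallest quadratic weight, nor whether the gradient bound can be weakened.
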